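\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\B}{\mathscr{B}}
\newcommand{\fp}{\widehat{\partial}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\len}{len}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A Short Convergence Proof for the Unified Bregman Alternating Minimization Algorithm in Generalized DC Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
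He and Zhang showed that bounded sequences generated by their Unified Bregman Alternating Minimization Algorithm (UBAMA) have finite length and converge to a critical point, provided that a surrogate function has the Kurdyka--{\L}ojasiewicz (K{\L}) property. We give a short, self-contained proof. First, we observe that a whole iteration is one exact minimization of the surrogate plus an explicit smooth term. Sufficient decrease, the subgradient bound and the behavior at cluster points are all read off from this fact. Then, we note that infinite length would have to accumulate at some point, and we apply the K{\L} inequality at that point alone. The proof needs no uniformized K{\L} lemma, no trapping induction and no calculus of limiting subdifferentials. We also recover the convergence rates. Criticality is meant in the DC sense, as in the original proof; an example shows that it cannot be meant in the sense of the limiting subdifferential of the objective.
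\end{abstract}

\section{Introduction}\label{sec:intro}

Many nonconvex models in imaging and data science involve differences of convex (DC) functions; see the survey \cite{LTPD18}. In this paper, we are concerned with the two-block model of He and Zhang \cite{HZ22},
\begin{equation}\label{eq:problem}
\min_{x\in\RR^n,\;y\in\RR^m}\ \Phi(x,y):=f_1(x)-g_1(x)+f_2(y)-g_2(y)+h(x,y),\qquad h=h^+-h^-,
\end{equation}
where $f_1,f_2$ are proper and lower semicontinuous, $g_1,g_2$ are finite and convex, and $h$ is smooth. Their algorithm, UBAMA, linearizes $g_1$, $g_2$ and $h^-$ and updates $x$ and $y$ in turn with Bregman proximal terms. Its special cases include proximal alternating minimization \cite{ABRS10} and PALM \cite{BST14}. The main theorem of \cite{HZ22}, the first theorem of its Section~4, says that bounded iterates have finite length and converge to a critical point whenever a Fenchel-type surrogate $\Psi$ of $\Phi$ is a K{\L} function.

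There are two established ways to prove such a result. Attouch, Bolte and Svaiter \cite{ABS13} show by induction that the iterates are trapped near one cluster point. Their theorem does not apply here as it stands, because $\Psi$ also depends on dual variables that need not converge (Example~\ref{ex:dual}). Bolte, Sabach and Teboulle \cite{BST14} avoid the induction by making the K{\L} inequality uniform around the whole cluster set. Banert and Bo\c{t} \cite{BB19} and Liu, Pong and Takeda \cite{LPT19} applied this method to Fenchel-type surrogates of DC functions, and Ochs \cite{Ochs19} gave an abstract version that allows nonconvergent parameters. It is the method of \cite{HZ22}, it remains in use in recent work \cite{Tao26,Yang26}, and it is the simplest route to the theorem that we know of. It consists of the following separate arguments:
\begin{itemize}
\item[(a)] a descent estimate, assembled block by block;
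\item[(b)] a subgradient bound, from the optimality conditions of the blocks and a formula for the limiting subdifferential $\partial\Psi$;
\item[(c)] a limiting argument for the value of $\Psi$ at cluster points, and a closedness argument for their criticality;
\item[(d)] the construction of one K{\L} inequality valid near the whole cluster set, which the iterates are shown to approach;
\item[(e)] a summation, with finite termination as a separate case.
\end{itemize}

Our aim is to replace these by two observations. The first is that the four subproblems of one iteration add up to a single problem,
\[
w^{k+1}\in\argmin_w\ \{\Psi(w)+E_k(w)\},
\]
with an explicit differentiable $E_k$. Comparing with $w^k$ gives (a), differentiating $E_k$ gives (b), and letting $k\to\infty$ gives (c). The second is that, if the length were infinite, some point would carry infinite length in each of its neighborhoods. The K{\L} inequality at that point rules this out. This replaces (d) and (e).

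Several ingredients are borrowed. The surrogate is that of \cite{HZ22}, following \cite{BB19,LPT19}. Absorbing a linearization into a Bregman kernel is standard; see \cite{Teb18}. For convex quadratic couplings, Li, Sun and Toh \cite{LST19} wrote a symmetric Gauss--Seidel sweep as one proximal step. Tao \cite{Tao26} obtains Fr\'echet subgradients of a Fenchel potential from smooth lower supports. Separating the steps according to the ratio of consecutive lengths goes back to Attouch and Bolte \cite{AB09} (see also the proof of \cite[Theorem~3]{BMMN24}), and the telescoping estimate is {\L}ojasiewicz's, in the discrete form of \cite{AMA05}. We use a finite cover, as does the proof of \cite[Lemma~6]{BST14}, but apply it to lengths, so that no common K{\L} inequality has to be built. Our contribution is the identity in Lemma~\ref{lem:one} and the one-point argument in Theorem~\ref{thm:main}.

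The paper proceeds as follows. Section~\ref{sec:pre} collects definitions and textbook facts. Section~\ref{sec:alg} recalls the algorithm and rewrites its subproblems. Section~\ref{sec:conv} proves the main theorem and the rates. Section~\ref{sec:ex} gives three examples on the precise form of the statement, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $F:\RR^N\to(-\infty,+\infty]$ be proper and lower semicontinuous, with $F(u)$ finite. The Fr\'echet subdifferential $\fp F(u)$ consists of the vectors $v$ such that
\[
F(u')\ge F(u)+\langle v,u'-u\rangle+o(\|u'-u\|)\qquad\text{as }u'\to u.
\]
The limiting subdifferential $\partial F(u)$ consists of the limits of vectors $v^j\in\fp F(u^j)$ with $u^j\to u$ and $F(u^j)\to F(u)$. Thus $\fp F(u)\subset\partial F(u)$. For convex $F$, both are the usual subdifferential \cite[Proposition~8.12]{RW98}. It is immediate from the definition that, if $E$ is differentiable at $u$, then $\fp(F+E)(u)=\fp F(u)+\nabla E(u)$. In particular,
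\begin{equation}\label{eq:fermat}
u\text{ minimizes }F+E\quad\Longrightarrow\quad-\nabla E(u)\in\fp F(u).
\end{equation}

\begin{definition}[K{\L} function]\label{def:KL}
We call $F$ a K{\L} function if every $\bar u$ with $\partial F(\bar u)\ne\emptyset$ admits a neighborhood $U$, a number $\zeta\in(0,+\infty]$ and a continuous concave function $\phi:[0,\zeta)\to[0,\infty)$, with $\phi(0)=0$ and a continuous positive derivative on $(0,\zeta)$, such that
\[
\phi'\big(F(u)-F(\bar u)\big)\,\dist\big(0,\partial F(u)\big)\ge1
\qquad\text{whenever }u\in U\text{ and }0<F(u)-F(\bar u)<\zeta .
\]
It has exponent $\vartheta\in[0,1)$ if each $\phi$ can be taken to be a positive multiple of $s^{1-\vartheta}$.
\end{definition}

If $g:\RR^N\to\RR$ is convex, its conjugate $g^*(p)=\sup_z\{\langle z,p\rangle-g(z)\}$ is proper, lower semicontinuous and convex, $\partial g$ is bounded on bounded sets, and
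\begin{equation}\label{eq:conj}
p\text{ minimizes }g^*-\langle z,\cdot\rangle\iff z\in\partial g^*(p)\iff p\in\partial g(z);
\end{equation}
see \cite[Theorems~12.2, 23.5 and 24.7]{Roc70}.

Finally, the Bregman distance of a differentiable function $\kappa$ is
\[
\B_\kappa(u,v)=\kappa(u)-\kappa(v)-\langle\nabla\kappa(v),u-v\rangle .
\]
It is linear in $\kappa$. If $\kappa$ is $\mu$-strongly convex and $\nabla\kappa$ is $\Lambda$-Lipschitz, integration along the segment from $v$ to $u$ gives
\begin{equation}\label{eq:breg}
\tfrac\mu2\|u-v\|^2\le\B_\kappa(u,v)\le\tfrac\Lambda2\|u-v\|^2 .
\end{equation}

\section{The Unified Bregman Alternating Minimization Algorithm}\label{sec:alg}

We first recall the method of \cite{HZ22}.

\begin{algorithm}[UBAMA]\label{alg}
Given $(x^0,y^0)$ and strongly convex kernels $\psi_k,\varphi_k$, choose for $k=0,1,2,\dots$
\begin{align*}
\xi^{k+1}&\in\argmin_\xi\{g_1^*(\xi)-\langle x^k,\xi\rangle\},\qquad
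\eta^{k+1}\in\argmin_\eta\{g_2^*(\eta)-\langle y^k,\eta\rangle\},\\
x^{k+1}&\in\argmin_x\big\{f_1(x)+h^+(x,y^k)-\langle x-x^k,\xi^{k+1}+\nabla_xh^-(x^k,y^k)\rangle+\B_{\psi_k}(x,x^k)\big\},\\
y^{k+1}&\in\argmin_y\big\{f_2(y)+h^+(x^{k+1},y)-\langle y-y^k,\eta^{k+1}+\nabla_yh^-(x^{k+1},y^k)\rangle+\B_{\varphi_k}(y,y^k)\big\}.
\end{align*}
\end{algorithm}

Write $z=(x,y)$, $p=(\xi,\eta)$, $f(z)=f_1(x)+f_2(y)$ and $g(z)=g_1(x)+g_2(y)$, so that $g^*(p)=g_1^*(\xi)+g_2^*(\eta)$. We move $h^-$ into the kernels by setting
\[
\alpha_k:=\psi_k+h^-(\cdot,y^k),\qquad\beta_k:=\varphi_k+h^-(x^{k+1},\cdot).
\]
After expanding $\B_{\alpha_k}$ and $\B_{\beta_k}$, we see that the updates minimize, up to additive constants, the functions
\begin{equation}\label{eq:three}
\begin{aligned}
p&\mapsto g^*(p)-\langle z^k,p\rangle,\\
x&\mapsto f_1(x)-\langle x,\xi^{k+1}\rangle+h(x,y^k)+\B_{\alpha_k}(x,x^k),\\
y&\mapsto f_2(y)-\langle y,\eta^{k+1}\rangle+h(x^{k+1},y)+\B_{\beta_k}(y,y^k).
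\end{aligned}
\end{equation}

\section{Convergence analysis}\label{sec:conv}

We work under the following assumptions.

\begin{assumption}\label{ass:1}
The functions $f_1,f_2$ are proper and lower semicontinuous, and $g_1,g_2$ are finite and convex.
\end{assumption}

\begin{assumption}\label{ass:2}
The function $h$ is differentiable, and $\nabla h$ is Lipschitz on bounded sets. The maps $\nabla_xh^-(\cdot,y)$ and $\nabla_yh^-(x,\cdot)$ are Lipschitz with constants $L_1(y)$ and $L_2(x)$, and the sequences $\{L_1(y^k)\}$ and $\{L_2(x^k)\}$ are bounded.
\end{assumption}

\begin{assumption}\label{ass:3}
There are $\mu,M>0$ such that, for all $k$, the kernels $\psi_k$ and $\varphi_k$ have $M$-Lipschitz gradients and are strongly convex with moduli $L_1(y^k)+\mu$ and $L_2(x^{k+1})+\mu$, respectively.
\end{assumption}

Assumptions~\ref{ass:1} and~\ref{ass:2} are among the standing assumptions of \cite{HZ22}. The remaining ones there, such as $\inf\Phi>-\infty$, will not be needed. Assumption~\ref{ass:3} collects the conditions on the kernels that \cite{HZ22} introduces within the proofs of its first three lemmas in Section~4. The theorem is false if they are omitted (Example~\ref{ex:kernel}).

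By Assumptions~\ref{ass:2} and~\ref{ass:3}, $\alpha_k$ and $\beta_k$ are $\mu$-strongly convex, and their gradients have a Lipschitz constant $\Lambda$ independent of $k$. Hence, by \eqref{eq:breg},
\begin{equation}\label{eq:D}
D_k(z):=\B_{\alpha_k}(x,x^k)+\B_{\beta_k}(y,y^k)
\quad\text{satisfies}\quad
\tfrac\mu2\|z-z^k\|^2\le D_k(z)\le\tfrac\Lambda2\|z-z^k\|^2 .
\end{equation}
With $w=(z,p)$, the surrogate of \cite{HZ22} is the proper lower semicontinuous function
\[
\Psi(w):=f(z)+g^*(p)-\langle z,p\rangle+h(z).
\]
For $k\ge1$, put $w^k:=(z^k,p^k)$ and $d_k:=\|z^k-z^{k-1}\|$. We begin with the identity on which the analysis rests.

\begin{lemma}\label{lem:one}
For every $k\ge0$, the value $\Psi(w^{k+1})$ is finite and $w^{k+1}$ minimizes $\Psi+E_k$, where
\begin{align*}
E_k(w)&:=\langle z-z^k,\,p-p^{k+1}\rangle+H_k(z)+D_k(z),\\
H_k(z)&:=h(x,y^k)+h(x^{k+1},y)-h(x,y)-h(x^{k+1},y^k).
\end{align*}
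\end{lemma}

\begin{proof}
The three functions in \eqref{eq:three} are proper and depend on disjoint variables. Their sum is therefore finite and minimal at $w^{k+1}$. This sum is
\[
f(z)+g^*(p)-\langle z^k,p\rangle-\langle z,p^{k+1}\rangle+h(x,y^k)+h(x^{k+1},y)+D_k(z),
\]
which differs from $\Psi(w)+E_k(w)$ by a constant.
\end{proof}

The inner product in $E_k$ vanishes if $z=z^k$ or $p=p^{k+1}$, and $H_k$ vanishes if $y=y^k$ or $x=x^{k+1}$. Consequently,
\begin{equation}\label{eq:values}
E_k(w^k)=0\quad(k\ge1),\qquad E_k(w^{k+1})=D_k(z^{k+1})\ge\tfrac\mu2d_{k+1}^2 .
\end{equation}
Next, we draw the three consequences announced in the introduction.

\begin{lemma}\label{lem:cons}
Let Assumptions~\ref{ass:1}--\ref{ass:3} hold and let $\{z^k\}$ be bounded. Then $\{w^k\}$ is bounded, and $\Psi(w^k)$ decreases to a finite limit $\ell$. With $r_k:=\Psi(w^k)-\ell$ and some constant $b>0$, we have:
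\begin{itemize}
\item[\rm(i)] $\frac\mu2d_{k+1}^2\le r_k-r_{k+1}$ for all $k\ge1$;
\item[\rm(ii)] $\dist(0,\partial\Psi(w^k))\le b\,d_k$ for all $k\ge1$;
\item[\rm(iii)] $\Psi(\bar w)=\ell$ and $0\in\fp\Psi(\bar w)$ for every cluster point $\bar w$ of $\{w^k\}$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:conj}, $p^{k+1}\in\partial g(z^k)$, so $\{w^k\}$ is bounded. Being lower semicontinuous, $\Psi$ is bounded below along it.

(i) Lemma~\ref{lem:one} and \eqref{eq:values} give $\Psi(w^{k+1})+\frac\mu2d_{k+1}^2\le\Psi(w^k)$. This proves (i) and the existence of $\ell$, and shows that $d_k\to0$.

(ii) By \eqref{eq:fermat}, $-\nabla E_k(w^{k+1})\in\partial\Psi(w^{k+1})$. In the coordinates $(x,y,p)$,
\[
\nabla E_k(w^{k+1})=
\begin{pmatrix}
\nabla_xh(x^{k+1},y^k)-\nabla_xh(x^{k+1},y^{k+1})+\nabla\alpha_k(x^{k+1})-\nabla\alpha_k(x^k)\\
\nabla\beta_k(y^{k+1})-\nabla\beta_k(y^k)\\
z^{k+1}-z^k
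\end{pmatrix}.
\]
Its norm is at most $(L+\Lambda+1)d_{k+1}$, where $L$ is a Lipschitz constant of $\nabla h$ on a ball containing all the points $(x^i,y^j)$.

(iii) Let $w^{k+1}\to\bar w=(\bar z,\bar p)$ along a subsequence. Then $z^k\to\bar z$ along it too, since $d_{k+1}\to0$. For fixed $w$, the continuity of $h$ and \eqref{eq:D} show that, along this subsequence, $\limsup E_k(w)$ is at most
\[
E(w):=\langle z-\bar z,p-\bar p\rangle+h(x,\bar y)+h(\bar x,y)-h(x,y)-h(\bar x,\bar y)+\tfrac\Lambda2\|z-\bar z\|^2 .
\]
Lemma~\ref{lem:one} and \eqref{eq:values} give $\Psi(w^{k+1})\le\Psi(w)+E_k(w)$. Passing to the limit and using lower semicontinuity, we obtain
\[
\Psi(\bar w)\le\ell\le\Psi(w)+E(w)\qquad\text{for all }w .
\]
Now $E(\bar w)=0$ and $\nabla E(\bar w)=0$. Taking $w=\bar w$ yields $\Psi(\bar w)=\ell$. Hence $\bar w$ minimizes $\Psi+E$, and \eqref{eq:fermat} yields $0\in\fp\Psi(\bar w)$.
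\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:1}--\ref{ass:3} hold, let $\Psi$ be a K{\L} function, and let $\{z^k\}$ be a bounded sequence generated by Algorithm~\ref{alg}. Then:
\begin{itemize}
\item[\rm(i)] $\sum_k\|z^{k+1}-z^k\|<\infty$;
\item[\rm(ii)] $\{z^k\}$ converges to a point $z^*=(x^*,y^*)$ that is critical for \eqref{eq:problem}, in the sense that
\begin{equation}\label{eq:crit}
0\in\partial f_1(x^*)+\nabla_xh(z^*)-\partial g_1(x^*),\qquad
0\in\partial f_2(y^*)+\nabla_yh(z^*)-\partial g_2(y^*).
\end{equation}
These inclusions hold even with $\fp f_i$ in place of $\partial f_i$. If $g$ is differentiable at $z^*$, then $0\in\partial\Phi(z^*)$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Let $K:=\{k\ge1:\ d_k<2d_{k+1}\}$. For $k\notin K$ we have $d_{k+1}\le d_k-d_{k+1}$, and for every $k$ we have $d_{k+1}\le(d_k-d_{k+1})+2d_{k+1}$. Summing gives
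\begin{equation}\label{eq:tail}
\sum_{k\ge j}d_{k+1}\le d_j+2\sum_{k\in K,\ k\ge j}d_{k+1}\qquad(j\ge1).
\end{equation}
For a set $U$, let $\len(U)$ be the sum of $d_{k+1}$ over those $k\in K$ with $w^k\in U$.

Suppose that (i) fails. Then there is a point $\bar w$ such that $\len(U)=\infty$ for every neighborhood $U$ of $\bar w$. Otherwise, finitely many sets with $\len(U)<\infty$ would cover the compact closure of $\{w^k\}$, and the right side of \eqref{eq:tail} would be finite.

Such a $\bar w$ is a cluster point, so $\Psi(\bar w)=\ell$ and $\partial\Psi(\bar w)\ne\emptyset$ by Lemma~\ref{lem:cons}(iii). Take $U,\zeta,\phi$ from Definition~\ref{def:KL} at $\bar w$, and take $j$ with $r_j<\zeta$. Consider any $k\in K$ with $k\ge j$ and $w^k\in U$. Since $d_{k+1}>0$, Lemma~\ref{lem:cons}(i) gives $r_k>0$. The K{\L} inequality and Lemma~\ref{lem:cons}(ii) therefore give
\[
1\le b\,\phi'(r_k)\,d_k\le2b\,\phi'(r_k)\,d_{k+1}.
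\]
Multiplying by $\mu d_{k+1}$, and using Lemma~\ref{lem:cons}(i) and the concavity of $\phi$, we get
\begin{equation}\label{eq:step}
\mu\,d_{k+1}\le4b\,\phi'(r_k)(r_k-r_{k+1})\le4b\big(\phi(r_k)-\phi(r_{k+1})\big).
\end{equation}
The differences $\phi(r_k)-\phi(r_{k+1})$ are nonnegative for all $k\ge j$, and their sum is at most $\phi(r_j)$. Hence $\len(U)<\infty$, a contradiction.

(ii) By (i), $z^k$ converges to some $z^*$. Let $(z^*,p^*)$ be a cluster point of $\{w^k\}$. By Lemma~\ref{lem:cons}(iii), zero is a Fr\'echet subgradient of $\Psi$ there, and so also of its restriction to any block of variables. Restricting to $p$ gives $z^*\in\partial g^*(p^*)$, that is, $p^*\in\partial g(z^*)$. Restricting to $z$ gives $p^*-\nabla h(z^*)\in\fp f(z^*)$. Restricting further to $x$ and to $y$ gives \eqref{eq:crit} with $\fp f_i$. If $g$ is differentiable at $z^*$, then $p^*=\nabla g(z^*)$, and so $0\in\fp(f+h-g)(z^*)\subset\partial\Phi(z^*)$.
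\end{proof}

\begin{remark}\label{rem:crit}
The inclusions \eqref{eq:crit} are the usual criticality condition of DC programming, and they are exactly what the proof in \cite{HZ22} derives. That proof then restates them as $0\in\partial\Phi(z^*)$. For nonsmooth $g$ and the limiting subdifferential, this restatement is false (Example~\ref{ex:crit}), so the theorem has to be read as \eqref{eq:crit}.
\end{remark}

\begin{remark}
It suffices that Assumption~\ref{ass:3} hold on open convex sets containing the closures of $\{x^k\}$ and $\{y^k\}$. The proofs are unchanged once $z$ is restricted to the product of these sets, because Fr\'echet subgradients are local.
\end{remark}

We close the section with the rates, which form the second theorem of \cite{HZ22}. They are not needed above. The argument is of the standard kind \cite{AB09,BMMN24}.

\begin{theorem}\label{thm:rate}
In the setting of Theorem~\ref{thm:main}, let $\Psi$ have exponent $\vartheta\in[0,1)$.
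\begin{itemize}
\item[\rm(i)] If $\vartheta=0$, then $\{z^k\}$ is eventually constant.
\item[\rm(ii)] If $0<\vartheta\le1/2$, then $\|z^k-z^*\|=O(q^k)$ for some $q\in(0,1)$.
\item[\rm(iii)] If $1/2<\vartheta<1$, then $\|z^k-z^*\|=O\big(k^{-(1-\vartheta)/(2\vartheta-1)}\big)$.
\end{itemize}
\end{theorem}

\begin{proof}
If some $r_k$ is zero, then $\{z^k\}$ is eventually constant by Lemma~\ref{lem:cons}(i). So let all $r_k$ be positive. There is $C>0$ such that
\begin{equation}\label{eq:exp}
r_k^\vartheta\le Cd_k\qquad\text{for all large }k .
\end{equation}
Otherwise $d_k/r_k^\vartheta\to0$ along a subsequence on which $w^k$ converges. By Lemma~\ref{lem:cons}(ii) and (iii), this would contradict the K{\L} inequality at its limit. For $\vartheta=0$, \eqref{eq:exp} is incompatible with $d_k\to0$, which proves (i).

Let $\vartheta>0$ and $\phi(s):=Cs^{1-\vartheta}/(b(1-\vartheta))$. Then \eqref{eq:exp} reads $1\le b\,\phi'(r_k)d_k$, so \eqref{eq:step} holds for all large $k\in K$. By \eqref{eq:tail} and Lemma~\ref{lem:cons}(i), for large $k$,
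\begin{equation}\label{eq:dist}
\|z^k-z^*\|\le d_k+\tfrac{8b}{\mu}\phi(r_k)=O\big(r_{k-1}^{\min\{1/2,\,1-\vartheta\}}\big).
\end{equation}
Put $\sigma:=2\vartheta-1$ and $c:=\mu/(2C^2)$. For large $k$ we have $r_k\le1$, and \eqref{eq:exp} with Lemma~\ref{lem:cons}(i) gives
\[
r_k\ge r_{k+1}\big(1+c\,r_{k+1}^\sigma\big).
\]
If $\sigma\le0$, then $r_{k+1}\le r_k/(1+c)$, and \eqref{eq:dist} gives (ii). If $\sigma>0$, convexity gives $(1+ct)^{-\sigma}\le1-c't$ on $[0,1]$, where $c':=1-(1+c)^{-\sigma}>0$. Taking $t=r_{k+1}^\sigma$, we find $r_k^{-\sigma}\le r_{k+1}^{-\sigma}-c'$. Thus $r_k=O(k^{-1/\sigma})$, and \eqref{eq:dist} gives (iii).
\end{proof}

\section{Examples}\label{sec:ex}

In all three examples, $n=m=1$, $f_2=g_2=0$, $\varphi_k(y)=y^2/2$, and $h^\pm$ do not depend on $y$. Thus $y^k=y^0$ and $\eta^k=0$. Each $\Phi$ is bounded below. Each $\Psi$ is semialgebraic, hence a K{\L} function \cite{BDLS07}. Phenomena like those of the first two examples are well known; see, for instance, \cite{Tao26}.

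\begin{example}[The meaning of criticality]\label{ex:crit}
Let $f_1(x)=x^2$, $g_1(x)=|x|$, $h^\pm=0$, $\psi_k(x)=x^2/2$ and $x^0=0$. Choosing $\xi^k=0$ for all $k$ gives $x^k=0$. All assumptions of this paper and of \cite{HZ22} hold, and the limit satisfies \eqref{eq:crit}. However, $\partial\Phi(0,y^0)=\{-1,1\}\times\{0\}$ does not contain zero.
\end{example}

\begin{example}[The dual variables]\label{ex:dual}
In the preceding example, take $f_1(x)=2|x|$ and $\xi^k=(-1)^k$ instead. Again $x^k=0$. The values $\Psi(w^k)$ are constant, while $\|w^{k+1}-w^k\|=2$. So $\{w^k\}$ diverges, and it violates the sufficient decrease condition of \cite{ABS13}.
\end{example}

\begin{example}[The kernels]\label{ex:kernel}
Let $f_1=g_1=h^+=0$, $h^-(x,y)=-x^2/2$, $\psi_k(x)=c_kx^2/2$ and $x^0=1$. Then $\Phi(x,y)=x^2/2$ and $x^{k+1}=(1-1/c_k)x^k$. For $c_k=1/2$, the iterates oscillate between $1$ and $-1$. For $c_k=2^{k+1}$, they converge to $\prod_{k\ge1}(1-2^{-k})>0$, which is not critical. Hence neither the lower nor the upper bound in Assumption~\ref{ass:3} can simply be dropped.
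\end{example}

\section{Conclusions}\label{sec:con}

We have reproved the convergence theorem and the rates for UBAMA, with $f_1,f_2$ nonconvex and $g_1,g_2$ nonsmooth. The algorithm enters only through Lemma~\ref{lem:one}, and the proof of finite length uses the K{\L} inequality at a single point. That proof depends only on the conclusions of Lemma~\ref{lem:cons}. It therefore applies to any method that satisfies them, whether or not its auxiliary variables converge.

\end{document}
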